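# Knapsack Median for All Budgets with Linearly Many Purchases

Claude

*Autonomous unpublished manuscript*

## Abstract

In the knapsack median problem, facilities in a metric space have prices, and one opens facilities of total price at most $B$ so as to minimize the connection cost of the clients. We let $B$ grow, allow facilities to be sold at their price, and ask how many purchases are needed to hold a good solution at every budget without ever overspending. For $n$ facilities, we turn any $\alpha$-approximation algorithm into a schedule that has ratio $(1+\varepsilon)\alpha$ at every budget and makes $O(\frac n\varepsilon\log\frac1\varepsilon)$ purchases. For ratio $1+\varepsilon$, this number is optimal in the worst case up to a constant factor. For ratio $243\alpha$, we need only $2n-1$ purchases, and no fixed ratio can be guaranteed with fewer. Finally, if the budget may be exceeded by a factor $\beta>1$, we determine to within one how often a single facility may have to be bought for a constant ratio.

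## 1 Problem Definition

An instance of the `Knapsack Median Problem` consists of clients $\mathcal D$ and $n$ facilities $\mathcal F$ in a metric space. Client $j$ has demand $d_j$ and facility $i$ has price $f_i$. We want a set of facilities of total price at most $B$ which minimizes the demand-weighted distance from the clients to the set. Kumar [Kum12] gave the first constant factor approximation that respects the budget exactly.

Budgets often arrive over time. When all prices are equal, this causes little trouble: Mettu and Plaxton [MP03] showed that the facilities can be ordered so that every prefix is a constant factor approximation for its size. Each facility is then bought once and never sold.

With unequal prices this fails for two facilities. Place them at distance one, give them prices 1 and 2, and put a client of demand 1 at the first and a client of very large demand at the second. At budget 1 we must hold the first facility. At budget 2 we must sell it to pay for the second. At budget 3 we must buy it back.

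Since selling cannot be avoided, we ask how much buying is needed. *As the budget grows, how many purchases does it take to hold an affordable and nearly optimal solution at all times?* One can solve the problem afresh whenever the optimum drops by a factor $1+\varepsilon$. This gives $O(\frac n\varepsilon\log\Delta)$ purchases, where $\Delta$ is the ratio between the largest and smallest positive optima. The quantity $\Delta$ is not bounded in terms of $n$. We have found no earlier treatment of the question, and we answer it in three regimes. Below, $\alpha$ is the ratio of any algorithm for a single budget. If running time is ignored, $\alpha=1$.

- **Nearly no loss in the ratio.** Ratio $(1+\varepsilon)\alpha$ is possible at all budgets with $O(\frac n\varepsilon\log\frac1\varepsilon)$ purchases (Theorem 4.1). On some instances, ratio $1+\varepsilon$ requires $\Omega(\frac n\varepsilon\log\frac1\varepsilon)$ purchases (Theorem 6.2).
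- **Fewest purchases.** Ratio $243\alpha$ is possible with $2n-1$ purchases, each accompanied by the sale of at most one facility (Theorem 5.1). No fixed ratio can be guaranteed with $2n-2$, even on a line (Theorem 6.1).
- **Purchases of one facility.** A single facility may have to be bought $n$ times. If we may spend $\beta B$ for some $\beta>1$, then $\lceil\log_\beta(1+\beta)\rceil$ purchases per facility suffice for ratio $243\alpha$. For any fixed ratio, this bound can be lowered by at most one (Theorems 5.2 and 6.1).

### 1.1 Related Work

Krishnaswamy et al. [KKN+11] gave a constant factor approximation for the `Knapsack Median Problem` that exceeds the budget by the price of one facility, and Kumar [Kum12] removed the excess. The ratio was then improved in a series of papers [CL12, Swa16, BPR+18, KLS18]. The best published ratio we know is $6.387+\varepsilon$, due to Gupta et al. [GMZ21]. For $k$-median, a recent preprint gives $1+2/e+\varepsilon$ [Ope26]. All these algorithms handle one budget.

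For equal prices, Chrobak et al. [CKNY08] and Lin et al. [LNRW10] obtain nested solutions with ratio $8\alpha$. Chrobak and Hurand [CH11] show that nested solutions cannot beat ratio $2.01$, so ratio $1+\varepsilon$ needs sales even in this case. Chrobak et al. also give nested solutions that exceed the budget by a factor 4, and remark that their results extend to weighted facilities. The factor 4 construction does extend. The example above shows that nested solutions with bounded ratio and an exact budget need not exist.

Plaxton [Pla06] gives nested solutions for facility location with unequal prices. There the price is part of the objective and is only approximated. Epstein et al. [ELM+12] give a single ordering which is a constant factor approximation for all thresholds of a minimum knapsack instance.

Few changes have also been sought when clients arrive or depart while $k$ stays fixed [LV17, FLNS21, BCF25]. These results concern equal prices, lose a constant factor in the ratio, and have polylogarithmic factors in the number of changes. Fichtenberger et al. [FLNS21] leave stable centers in place and charge the remaining changes to centers that can be deleted. Section 4 follows the same principle, with a different notion of stability.

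### 1.2 Our Techniques

Kumar's algorithm uses a guess $T$ of the optimum to compute, for each client $j$, a radius $U_j$ within which every solution of cost at most $T$ has a facility. It stays within budget by opening the cheapest facility in each of several disjoint regions. Our starting point is to follow such radii and regions as $T$ increases, that is, as the budget decreases. The radii $U_j$ are too large for this purpose, because $\sum_j d_jU_j$ can be $|\mathcal D|\cdot T$. We use instead the distances to a few precomputed solutions, which we call targets.

We maintain a shrinking set of *anchors*. Each anchor owns a *block* of facilities and opens the cheapest one. These blocks are disjoint and each meets the current targets, so the total price is at most that of any current target. The main point is that blocks can be made to merge and never split. Hence a facility that has been given up for a cheaper one is never chosen again, and there are fewer than $2n$ changes in all.

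The construction uses three standard ideas: geometrically spaced cost levels [CKNY08, LNRW10], filtering by increasing radius [CGTS02], and nested clusters of geometrically growing radius [DL05, Pla06].

The resulting solutions lose a constant factor. To remove the loss at cost level $T$, we go back $O(\log\frac1\varepsilon)$ phases, where the whole structure costs only about $\varepsilon T$. Anchors that have not changed since then keep their facilities, and the others copy the target. Each change is thus felt for only $O(\log\frac1\varepsilon)$ phases.

Section 2 defines schedules and computes the targets. Section 3 builds the anchors and blocks. Sections 4 and 5 derive the schedules, and Section 6 gives the lower bounds.

## 2 Preliminaries

Let $c$ denote the metric. For a nonempty $S\subseteq\mathcal F$, write
$$c(x,S)=\min_{i\in S}c(x,i),\qquad \mathrm{cost}(S)=\sum_{j\in\mathcal D}d_j\,c(j,S),\qquad f(S)=\sum_{i\in S}f_i.$$
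Let $f_{\min}$ be the smallest price. For $B\ge f_{\min}$, let $\mathtt{OPT}(B)$ be the least cost of a set of price at most $B$.

A *schedule* assigns a nonempty set $S(B)$ to every $B\ge f_{\min}$, and changes finitely often. It has *ratio* $\rho$ if $\mathrm{cost}(S(B))\le\rho\cdot\mathtt{OPT}(B)$ for all $B$. It has *stretch* $\beta$ if $f(S(B))\le\beta B$ for all $B$. **Unless stated otherwise, schedules have stretch 1.** A facility is *purchased* each time it enters the set as $B$ grows, and the members of the first set count as purchases.

For the algorithms, we scale the prices, demands and distances to non-negative integers. Among co-located facilities we keep only a cheapest one, so distinct facilities are at positive distance. We fix an algorithm $\mathcal A$ which, given $B$, returns a set $\mathcal A(B)$ of price at most $B$ and cost at most $\alpha\cdot\mathtt{OPT}(B)$. Running times count a call to $\mathcal A$ as one step. If $\mathcal A$ is randomized, we repeat each call, and the guarantees hold with high probability for any slightly larger $\alpha$.

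**Lemma 2.1.** *Given $q>1$, we can compute targets $O^0,O^1,\dots,O^{s_{\max}}\subseteq\mathcal F$ and numbers $V_0,\dots,V_{s_{\max}}$, in time polynomial in the input size and $1/(q-1)$, such that*

*(a) $V_0=\mathrm{cost}(\mathcal F)$ and $V_s\ge qV_{s-1}$ for $s\geq 1$;*

*(b) $\mathrm{cost}(O^s)\le\alpha V_s$ for all $s$;*

*(c) for every $B\ge f_{\min}$, some $s$ has $f(O^s)\le B$ and $V_s\le q\cdot\mathtt{OPT}(B)$.*

**Proof:** Let $V_0=\mathrm{cost}(\mathcal F)$ and $V_s=q^s\max(1,V_0)$ for $s\ge1$. Take any $s_{\max}$ for which $V_{s_{\max}}$ is at least the cost of opening one cheapest facility.

Fix $s$, and call an integer $b\in[f_{\min},f(\mathcal F)]$ good if $\mathrm{cost}(\mathcal A(b))\le\alpha V_s$. The value $f(\mathcal F)$ is good. Binary search finds a good $b$ such that either $b=f_{\min}$ or $b-1$ is not good. Set $O^s=\mathcal A(b)$. If $b-1$ is not good, then $\mathtt{OPT}(b-1)>V_s$. So in both cases, every $B$ with $\mathtt{OPT}(B)\le V_s$ satisfies $B\ge b\ge f(O^s)$.

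For (c), take the least $s$ with $\mathtt{OPT}(B)\le V_s$. If $s=0$, then $\mathtt{OPT}(B)=V_0$. If $s=1$, then $\mathtt{OPT}(B)$ is an integer above $V_0$, and so is at least $\max(1,V_0)=V_1/q$. If $s\ge2$, then $\mathtt{OPT}(B)>V_{s-1}=V_s/q$. ∎

## 3 Anchors and Blocks

The construction has phases $\ell=0,\dots,L$. Phase $\ell$ is given a nonempty collection $\mathcal O_\ell$ of targets. For a point $x$, define
$$r_\ell(x)=\max_{O\in\mathcal O_\ell}c(x,O).$$
The triangle inequality gives $r_\ell(x)\le r_\ell(x')+c(x,x')$.

We maintain a partition of $\mathcal F$ into blocks. Each block $K$ has an *owner* in $K$ and a *radius* $R(K)$. Some of the owners are *anchors*, and the others are *retired*. Two invariants hold between phases.

- **(I1)** Every facility of a block $K$ is within distance $R(K)$ of its owner.
- **(I2)** If $a$ is an anchor and $K$ is a block with owner $b\ne a$, then $c(a,b)>3R(K)$.

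Let $Z_\ell$ be the set of anchors after phase $\ell$. For $a\in Z_\ell$, let $K_\ell(a)$ and $R_\ell(a)$ be its block and radius. It also has a *representative* $\mathtt{rep}_\ell(a)$, which is a cheapest facility of $K_\ell(a)$. Initially $Z_{-1}=\mathcal F$, $K_{-1}(a)=\{a\}$, $R_{-1}(a)=0$ and $\mathtt{rep}_{-1}(a)=a$. Both invariants hold at this point. Phase $\ell$ has three steps.

**(i) Filtering the anchors:** For $a\in Z_{\ell-1}$, let $R'(a)=\max(R_{\ell-1}(a),2r_\ell(a))$. Scan the anchors in non-decreasing order of $R'$. If an anchor $b$ already kept in this scan has $c(a,b)\le3R'(a)$, retire $a$ and call $b$ its *successor*. Otherwise keep $a$. The kept anchors form $Z_\ell$.

**(ii) Merging the blocks:** Each $a\in Z_\ell$ claims every block that contains a facility within distance $r_\ell(a)$ of $a$. This includes its own block. The union of the claimed blocks becomes $K_\ell(a)$, with owner $a$ and radius $R_\ell(a)=R'(a)$. Unclaimed blocks retain their owner and radius.

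**(iii) Updating the representatives:** For $a\in Z_\ell$, keep the old representative if it is a cheapest facility of $K_\ell(a)$. Otherwise replace it by a cheapest one. We call such a replacement a *downgrade*.

**Lemma 3.1.** *No block is claimed by two anchors, and the invariants hold after the phase.*

**Proof:** Suppose $a$ claims a block $K$ with owner $b\ne a$. By the invariants,
$$3R(K)<c(a,b)\le r_\ell(a)+R(K),$$
so $2R(K)<r_\ell(a)$. Every facility of $K$ is therefore within $r_\ell(a)+2R(K)\le R'(a)$ of $a$. The old block of $a$ is within $R_{\ell-1}(a)\le R'(a)$ of $a$. This proves (I1).

By the scanning order, distinct $a,a'\in Z_\ell$ satisfy $c(a,a')>3\max(R'(a),R'(a'))$. Hence they claim disjoint sets, and (I2) holds for the new blocks. It still holds for the unclaimed blocks because $Z_\ell\subseteq Z_{\ell-1}$. ∎

An *event* is a retirement or a downgrade. Let $e_\ell$ be the number of events in phase $\ell$, and let $H_\ell=\{\mathtt{rep}_\ell(a):a\in Z_\ell\}$.

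**Lemma 3.2.** *Each facility is replaced in at most one downgrade. There are at most $n-1$ downgrades, and $\sum_\ell e_\ell\le2n-2$.*

**Proof:** When a downgrade replaces $i$, the block of $i$ contains a strictly cheaper facility. Blocks are never split, so $i$ is never a representative again. A facility of price $f_{\min}$ is never replaced, which leaves at most $n-1$ downgrades. There are at most $n-1$ retirements, since each scan keeps its first anchor. ∎

We now bound the distances. For a client $j$, let $a_{-1}(j)$ be its nearest facility. Let $a_\ell(j)$ be $a_{\ell-1}(j)$ if this anchor is kept in phase $\ell$, and its successor otherwise. Define
$$\tau_{-1}(j)=c(j,\mathcal F),\qquad\tau_\ell(j)=7\tau_{\ell-1}(j)+6r_\ell(j),\qquad E_\ell=\sum_jd_j\tau_\ell(j).$$

**Lemma 3.3.** *We have $c(j,a_\ell(j))\le\tau_\ell(j)$ and $R_\ell(a_\ell(j))\le\tau_\ell(j)/3$.*

**Proof:** Both statements hold for $\ell=-1$. For $\ell\geq 0$, let $a=a_{\ell-1}(j)$. By induction, $r_\ell(a)\le\tau_{\ell-1}(j)+r_\ell(j)$ and $R_{\ell-1}(a)\le\tau_{\ell-1}(j)/3$. Hence $R'(a)\le\tau_\ell(j)/3$. This settles the case in which $a$ is kept.

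Suppose $a$ retires with successor $b$. Then $R_\ell(b)\le R'(a)\le\tau_\ell(j)/3$. By (I2), we have $3R_{\ell-1}(a)<c(a,b)\le3R'(a)$, which forces $R'(a)=2r_\ell(a)$. Thus $c(j,b)\le\tau_{\ell-1}(j)+6r_\ell(a)\le\tau_\ell(j)$. ∎

**Fact 3.1.** *Let $T_0=\mathrm{cost}(\mathcal F)$, $T_\ell\ge14T_{\ell-1}$ and $M\ge1$. If $\sum_{O\in\mathcal O_\ell}\mathrm{cost}(O)\le MT_\ell$ for all $\ell$, then $E_\ell\le13MT_\ell$ for all $\ell\ge0$.*

**Proof:** Since $r_\ell(j)\le\sum_{O\in\mathcal O_\ell}c(j,O)$, we have $E_\ell\le7E_{\ell-1}+6MT_\ell$. As $E_{-1}=T_0$, this gives the claim for $\ell=0$. For larger $\ell$, induction gives $E_\ell\le(6.5+6)MT_\ell$. ∎

**Summary:** The later sections use Lemma 3.2, Fact 3.1 and the following properties.

- **(S1)** The blocks $K_\ell(a)$, $a\in Z_\ell$, are disjoint, and $K_{\ell-1}(a)\subseteq K_\ell(a)$.
- **(S2)** For $a\in Z_\ell$ and $O\in\mathcal O_\ell$, every facility of $O$ nearest to $a$ lies in $K_\ell(a)$. In particular, $f(H_\ell)\le f(O)$.
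- **(S3)** Client $j$ is within $\tau_\ell(j)$ of $a_\ell(j)$, and within $\frac43\tau_\ell(j)$ of every facility of $K_\ell(a_\ell(j))$.

## 4 Preserving the Approximation Ratio

In this section we prove the main theorem.

**Theorem 4.1.** *For $0<\varepsilon\le1/2$, a schedule with ratio $(1+\varepsilon)\alpha$ and $O(\frac n\varepsilon\log\frac1\varepsilon)$ purchases can be computed in time polynomial in the input size and $1/\varepsilon$. If all prices are 1, then for every $k$ it makes $O(\frac k\varepsilon\log\frac1\varepsilon)$ purchases up to budget $k$.*

**Corollary 4.1.** *Fix $0<\varepsilon\le 1/2$. Every instance has a schedule with ratio $1+\varepsilon$ and $O(\frac n\varepsilon\log\frac1\varepsilon)$ purchases. With the same bound on purchases, ratio $6.387+\varepsilon$ can be achieved in randomized polynomial time. For equal prices, ratio $1+2/e+\varepsilon$ can be achieved in polynomial time.*

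**Proof:** Take $\mathcal A$ to be exhaustive search, the $(6.387+\varepsilon)$-approximation for knapsack median of [GMZ21], and the $(1+2/e+\varepsilon)$-approximation for $k$-median of [Ope26], respectively. Then rescale $\varepsilon$. ∎

We now describe the schedule. Let $\delta=\varepsilon/3$. Let $g$ and $w$ be the least integers with
$$(1+\delta)^g\ge14,\qquad14^{w-1}\ge26g/\delta.$$
Then $g=O(1/\varepsilon)$ and $w=O(\log\frac1\varepsilon)$. Apply Lemma 2.1 with $q=1+\delta$, choosing $s_{\max}$ to be a multiple $gL$ of $g$. Put the target $O^s$ in phase $\ell(s)=\lceil s/g\rceil$, and run the construction of Section 3. Each phase has at most $g$ targets. So Fact 3.1 applies with $T_\ell=V_{g\ell}$ and $M=g\alpha$, and gives
$$E_\ell\le13g\alpha T_\ell.\tag{4.1}$$

We replace each target $O^s$ by a set $S_s$. If $\ell(s)<w$, let $S_s=O^s$. Otherwise let $\ell=\ell(s)$ and $m=\ell-w$. For $a\in Z_m$, let $o(a)$ be a facility of $O^s$ nearest to $a$. Call $a$ *quiet* if it has no event in phases $m+1,\dots,\ell$, and let $N$ be the set of the other anchors in $Z_m$. Define
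$$P=\{o(a):a\in N\},\qquad S_s=P\cup\{\mathtt{rep}_m(a):a\text{ is quiet and }o(a)\notin P\}.$$

**Lemma 4.1.** *For all $s$, we have $f(S_s)\le f(O^s)$ and $\mathrm{cost}(S_s)\le(1+\delta)\alpha V_s$. If $\ell=\ell(s)\ge w$ and $m=\ell-w$, then also*
$$|S_s\triangle H_m|\le3(e_{m+1}+\dots+e_\ell).$$

**Proof:** The case $\ell(s)<w$ is immediate, so assume $\ell(s)\geq w$.

A quiet anchor $a$ belongs to $Z_\ell$, and $\mathtt{rep}_m(a)=\mathtt{rep}_\ell(a)$ is a cheapest facility of $K_\ell(a)$. By (S2), this block contains $o(a)$. So $\mathtt{rep}_m(a)$ is no more expensive than $o(a)$, and by (S1) the map $o$ is injective on the quiet anchors. Charge each facility of $P$ to itself, and each chosen $\mathtt{rep}_m(a)$ to $o(a)\notin P$. No facility of $O^s$ is charged twice, and so $f(S_s)\le f(O^s)$.

Next, fix a client $j$ and let $a=a_m(j)$. If $o(a)\in P$, then
$$c(j,S_s)\le c(j,a)+c(a,O^s)\le c(j,O^s)+2\tau_m(j).$$
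Otherwise $a$ is quiet and $\mathtt{rep}_m(a)\in S_s$, so $c(j,S_s)\le\frac43\tau_m(j)$ by (S3). Summing over the clients and using (4.1),
$$\mathrm{cost}(S_s)\le\mathrm{cost}(O^s)+2E_m\le\alpha V_s+26g\alpha T_m.$$
Since $V_s\ge T_{\ell-1}\ge14^{w-1}T_m$, the last term is at most $\delta\alpha V_s$.

Finally, $S_s\setminus H_m\subseteq P$. A facility of $H_m\setminus S_s$ represents either an anchor in $N$ or a quiet anchor with $o(a)\in P$. By injectivity, there are at most $|P|$ anchors of the second kind. Thus $|S_s\triangle H_m|\le2|P|+|N|\le3|N|$, and each anchor in $N$ has an event in phases $m+1,\dots,\ell$. ∎

**Claim 4.1.** *Let $h\ge0$, and let $s_1>\dots>s_p$ be indices with $\ell(s_p)\ge h+w$. Then*
$$\sum_{u=1}^{p-1}|S_{s_u}\triangle S_{s_{u+1}}|\le(6gw+2)\sum_{\ell>h}e_\ell.$$

**Proof:** Let $m_u=\ell(s_u)-w$, so that $m_1\ge\dots\ge m_p\ge h$. By the triangle inequality for symmetric differences, the left side is at most
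$$2\sum_{u=1}^p|S_{s_u}\triangle H_{m_u}|+\sum_{u=1}^{p-1}|H_{m_u}\triangle H_{m_{u+1}}|.$$
Bound the first sum by Lemma 4.1. Only terms $e_\ell$ with $\ell>h$ occur, and each occurs for at most $gw$ indices, namely those with $\ell\le\ell(s_u)<\ell+w$. For the second sum, use $|H_{\ell-1}\triangle H_\ell|\le2e_\ell$ and the monotonicity of $m_u$. ∎

**Proof of Theorem 4.1:** At budget $B$, hold $S_s$ for the least $s$ with $f(O^s)\le B$. By Lemma 2.1, this index exists and $V_s\le(1+\delta)\mathtt{OPT}(B)$. By Lemma 4.1, the set is affordable and its cost is at most
$$(1+\delta)^2\alpha\cdot\mathtt{OPT}(B)\le(1+\varepsilon)\alpha\cdot\mathtt{OPT}(B).$$

The index in use does not increase as $B$ grows. Acquiring the first set takes at most $n$ purchases, and so does moving to any of the at most $gw$ sets with $\ell(s)<w$. By Claim 4.1 with $h=0$ and Lemma 3.2, all other moves take at most $(6gw+2)\cdot2n$ purchases together. The total is $O(gwn)$.

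Now suppose all prices are 1. Let $s$ be the index in use at budget $k$, and put $h=\ell(s)$. There are no downgrades, so (S2) gives $\sum_{\ell>h}e_\ell\le|Z_h|\le|O^s|\le k$. Every set held so far has at most $k$ facilities. Thus the first set, together with the at most $gw$ sets from phases $h,\dots,h+w-1$, accounts for at most $(gw+1)k$ purchases. By Claim 4.1, the others account for at most $(6gw+2)k$. ∎

## 5 Minimizing the Number of Purchases

### 5.1 The total number of purchases

**Theorem 5.1.** *In polynomial time we can compute a sequence of at most $2n-1$ steps, starting from the empty set, with the following properties. Each step either adds one facility or exchanges one facility for a strictly more expensive one. The schedule that holds, at budget $B$, the last set of price at most $B$ in the sequence has ratio $243\alpha$.*

For equal prices there are no exchanges, and we recover the theorem of Mettu and Plaxton with a larger constant.

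**Proof:** Apply Lemma 2.1 with $q=14$, and run Section 3 with $\mathcal O_\ell=\{O^\ell\}$. Fact 3.1 gives $E_\ell\le13\alpha V_\ell$.

Think of each anchor as standing on its representative. Starting from $H_{-1}=\mathcal F$, carry out the events one at a time, phase by phase, with the retirements of each phase before its downgrades. Then retire the anchors of $Z_L$ one at a time. By (S1), the anchors always stand on distinct facilities.

Now reverse time. A retirement becomes the *appearance* of an anchor on a facility, and a downgrade becomes an *upgrade* to a strictly more expensive facility. There are $n$ appearances and, by Lemma 3.2, at most $n-1$ upgrades. The sets of occupied facilities form our sequence, and their prices are non-decreasing. Each $H_\ell$ occurs in it. From that moment on, by (S1), every $a\in Z_\ell$ stands in $K_\ell(a)$.

Given $B$, take $\ell$ with $f(O^\ell)\le B$ and $V_\ell\le14\,\mathtt{OPT}(B)$. By (S2), $f(H_\ell)\le B$, so the set held at budget $B$ comes no earlier than $H_\ell$. It therefore meets every block $K_\ell(a)$ with $a\in Z_\ell$. By (S3), any such set costs at most
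$$\tfrac43E_\ell\le\tfrac43\cdot13\cdot14\,\alpha\cdot\mathtt{OPT}(B)\le243\alpha\cdot\mathtt{OPT}(B).\qquad∎$$

### 5.2 Purchases of a single facility

By Lemma 3.2, a facility is the destination of at most one upgrade. All its other purchases are appearances. Each appearance creates an anchor that stays forever, and we can charge overspending to these anchors.

**Theorem 5.2.** *Let $\beta>1$ be rational and $t=\lceil\log_\beta(1+\beta)\rceil$. In polynomial time we can compute a schedule with stretch $\beta$ and ratio $243\alpha$ that purchases each facility at most $t$ times.*

For example, two purchases per facility suffice when $\beta$ exceeds the golden ratio. For $\beta=1+\varepsilon$, we have $t=(\ln2)/\varepsilon+O(1)$.

**Proof:** We modify the sequence of Theorem 5.1, and use the same position in the sequence at each budget as before. Note that $t\ge2$.

Fix a facility $i$, and let $a_1,a_2,\dots$ be the anchors that appear on $i$, in order. Each leaves $i$ before the next appears. If $a_s$ is ever upgraded, let $z_s$ be the destination of its first upgrade, and let $W_s=f_{z_1}+\dots+f_{z_s}$. Put $W_0=0$. Call $a_s$ *early* if $z_s$ exists and
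$$W_s\le\beta(W_{s-1}+f_i).$$
Let $a_{s^\star}$ be the $(t-1)$-st anchor in the list that is not early, with $s^\star=\infty$ if there is none. We make two changes, for every facility $i$.

- An early anchor $a_s$ with $s<s^\star$ stands on $z_s$ from the moment it appears, skipping its stay on $i$.
- Once $a_{s^\star}$ appears, $i$ remains open forever.

Every anchor now stands where it originally stood at the same or a later time. So the set held at budget $B$ still meets all the blocks used in the proof of Theorem 5.1, and the ratio is still $243\alpha$.

The times at which $i$ is open are covered by at most $t$ intervals. One is the stay, possibly begun early, of the anchor that upgrades to $i$. At most $t-2$ are the stays of the anchors before $a_{s^\star}$ that are not early. The last starts when $a_{s^\star}$ appears. Hence $i$ is purchased at most $t$ times.

To bound the stretch, fix a time. Let $G_i$ be the total price, in the original sequence, of the facilities occupied by anchors that appeared on $i$. Each anchor appears once, so $\sum_iG_i$ is the price of the original set. It suffices to show that the changes made for $i$ add at most $(\beta-1)G_i$. They add something in only two situations, which cannot occur together.

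In the first, an early anchor $a_s$ with $s<s^\star$ stands on $z_s$ instead of $i$. Then $G_i\ge W_{s-1}+f_i$, and the added price is $W_s-(W_{s-1}+f_i)\le(\beta-1)G_i$.

In the second, $a_{s^\star}$ has left $i$, and the added price is at most $f_i$. The sequence $W_s$ is non-decreasing, and $W_s>\beta(W_{s-1}+f_i)$ for $t-1$ indices $s\le s^\star$. Therefore
$$G_i\ge W_{s^\star}\ge f_i(\beta+\dots+\beta^{t-1})=f_i\,\frac{\beta^t-\beta}{\beta-1}\ge\frac{f_i}{\beta-1},$$
where the last step uses $\beta^t\ge1+\beta$. ∎

## 6 Lower Bounds

The bounds in this section hold regardless of running time.

### 6.1 Any fixed ratio

**Theorem 6.1.** *Let $\rho\ge1$.*

*(a) For every $n$, there is an instance on a line with $n$ facilities on which every schedule with ratio $\rho$ makes at least $2n-1$ purchases, at least $n$ of them of one facility.*

*(b) For every $\beta>1$, there is an instance on a line on which every schedule with ratio $\rho$ and stretch $\beta$ purchases some facility at least $\lceil\log_\beta(1+\beta)\rceil-1$ times.*

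**Proof:** Take an integer $M>4\rho$ and a parameter $u\geq 0$. For $s=1,\dots,u$, place a facility $h_s$ and a client of demand $M^{-s}$ at position $M^{-s}$. At position 0, place a facility $o$ of price 1 and a client of demand $M^{-u-1}$. The facilities $h_s$ have prices $1<p_1\le\dots\le p_u$, with partial sums $W_s$ and $W_0=0$. Taking $\beta=1$ in part (a), we will choose the prices so that
$$\beta W_s<W_s+1\quad\text{and}\quad\beta(W_{s-1}+1)<W_s\qquad(1\le s\le u).\tag{6.1}$$

Let $A_s=\{h_1,\dots,h_s\}$. Summing geometric series gives
$$\mathrm{cost}(A_s\cup\{o\})\le2M^{-2s-2}\quad(s\ge0),\qquad\tfrac12M^{-2s-1}\le\mathrm{cost}(A_s)\le2M^{-2s-1}\quad(s\ge1).$$
The lower bound comes from the client of demand $M^{-s-1}$. Also, a set that omits some $h_{s'}$ with $s'\le s$ costs at least $\frac12M^{-2s}$, because of the client at $h_{s'}$.

As $M>4\rho$, the schedule must contain $A_s$ at budgets $W_s$ (for $s\geq 1$) and $W_s+1$. At budget $W_s$, (6.1) leaves no room for another facility. At budget $W_s+1$, the set $A_s$ is empty or costs too much, so another facility is needed, and by (6.1) only $o$ fits. Thus the schedule passes through
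$$\{o\},\ A_1,\ A_1\cup\{o\},\ A_2,\ \dots,\ A_u,\ A_u\cup\{o\}.$$
It purchases $o$ at least $u+1$ times and each $h_s$ at least once.

For (a), take $u=n-1$ and $p_s=2$. For (b), take $u=\lceil\log_\beta(1+\beta)\rceil-2$. Then $\beta^{u+1}<1+\beta$, that is, $(\beta-1)(\beta+\dots+\beta^u)<1$. Choose a rational $\gamma>\beta$ with $(\beta-1)(\gamma+\dots+\gamma^u)<1$, and set $p_s=\gamma^s$. This gives the first inequality in (6.1). The second follows from $W_s=\gamma(W_{s-1}+1)$. ∎

### 6.2 Ratio close to one

**Theorem 6.2.** *For every $0<\varepsilon\le1/100$, there are instances with arbitrarily large $n$ on which every schedule with ratio $1+\varepsilon$ makes $\Omega(\frac n\varepsilon\log\frac1\varepsilon)$ purchases.*

The instance has large and small facilities. The budget forces one large facility to alternate between two types, and its type decides which half of the small facilities is useful.

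Let $\eta=24\varepsilon$ and $v_t=(1-\eta)^{t-1}$. Let $N$ be the largest index with $v_N\ge\eta$, so that $N=\Theta(\frac1\varepsilon\log\frac1\varepsilon)$. Take any integer $m\ge N$.

- For $t=1,\dots,N$, there are *large* facilities $x_t,y_t,h_t$ of prices $1,2,3$. A large client of demand $v_t$ is located at $h_t$.
- For $s=1,\dots,m$, there are *small* facilities $a_s,b_s$, each of price $\frac1{2m}$, and small clients $p_s,q_s$, each of demand $\frac1m$.

Thus $n=3N+2m\le5m$. Join $h_t$ to $x_t$ by an edge of length $11/4$, and to $y_t$ by an edge of length 2. Using edges of length 1, join $p_s$ to $a_s$ and to every $x_t$, and join $q_s$ to $b_s$ and to every $y_t$. Let $c$ be the shortest path metric truncated at 3.

Every path with at least two edges from a client to a facility has length at least 3. So the distance from a client to a facility is 0 if they coincide, the edge length if they are adjacent, and 3 otherwise.

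**Claim 6.1.** *Let $0\le k<N$, $\sigma\in\{1,2\}$ and $B=3k+\sigma+\frac12$. Suppose $f(S)\le B$ and $\mathrm{cost}(S)\le(1+\varepsilon)\mathtt{OPT}(B)$. Then $S$ has at most $m$ small facilities. They include at least $7m/8$ of the $b_s$ if $\sigma=1$, and at least $7m/8$ of the $a_s$ if $\sigma=2$.*

**Proof:** We compare $S$ with a set $S^\star$ of price $B$. It contains $h_1,\dots,h_k$. If $\sigma=1$, it also contains $x_{k+1}$ and all the $b_s$. If $\sigma=2$, it also contains $y_{k+1}$ and all the $a_s$.

Write $v=v_{k+1}$, so that $\eta\le v\le1$. Under $S^\star$, the small clients pay 2 in total, which is the least possible, and the large clients pay at most $3v/\eta$. Hence
$$\mathrm{cost}(S)-\mathrm{cost}(S^\star)\le\varepsilon\Big(\frac{3v}\eta+2\Big)\le\frac v8+\frac v{12}<\frac v4.\tag{6.2}$$

Let $\mu_t=3-c(h_t,S)\in[0,3]$. The large clients pay $3\sum_tv_t-\sum_tv_t\mu_t$. Since the demands are decreasing,
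$$\sum_tv_t\mu_t\le v\sum_t\mu_t+3\sum_{t\le k}(v_t-v),\tag{6.3}$$
and the corresponding relation for $S^\star$ is an equality.

An open facility of type $h$, $y$ or $x$ contributes at most $3$, $1$ or $\frac14$ to $\sum_t\mu_t$, respectively. For $S^\star$, this sum is $3k+\frac14$ if $\sigma=1$ and $3k+1$ if $\sigma=2$.

The large facilities of $S$ have total price at most $3k+\sigma$, so at most $k$ of them have type $h$. If $k-e$ have type $h$, where $e\ge1$, then
$$\sum_t\mu_t\le3(k-e)+\tfrac12(3e+\sigma)\le3k-\tfrac12.$$
If exactly $k$ have type $h$, the remaining large facilities have price at most $\sigma$. The only choices of types other than that of $S^\star$ are nothing (when $\sigma=1$) or at most two of type $x$ (when $\sigma=2$). Each loses at least $\frac14$ in the sum.

So if $S$ and $S^\star$ differ in the number of large facilities of some type, (6.3) shows that the large clients pay at least $v/4$ more under $S$. This contradicts (6.2). The numbers therefore agree. In particular, $S$ has only $\frac12$ left for small facilities, so it has at most $m$ of them. Moreover, by (6.3), the large clients pay no less under $S$ than under $S^\star$.

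If $\sigma=1$, then $S$ has no facility of type $y$, so each missing $b_s$ raises the cost of $q_s$ by $2/m$. By (6.2), fewer than $m/8$ are missing. The same argument applies to the $a_s$ when $\sigma=2$. ∎

**Proof of Theorem 6.2:** By Claim 6.1, the schedule holds at most $m/8$ of the $a_s$ at budget $3k+\frac32$, and at least $7m/8$ of them at budget $3k+\frac52$. This holds for each $k=0,\dots,N-1$. So the schedule makes at least $\frac34mN\ge\frac3{20}nN$ purchases. ∎
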